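# DECONVOLUTION OF SCALE MIXTURES UNDER NORMAL MEASUREMENT ERROR WITH UNKNOWN VARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* A density whose Fourier transform is of exact order $|t|^{-\beta}$ can be recovered from data with normal errors of unknown variance $\sigma^2\le\sigma_0^2$, but the minimax rate is logarithmic. The examples given for this class are mixtures and convolutions of Laplace densities, and we ask how hard the problem is for them. If the Laplace scales range over a known compact interval in $(0,\infty)$ and the number of convolution factors is known, the minimax mean integrated squared error is
$$n^{-1}\exp\{\tfrac32(\kappa\sigma_0\ln n)^{2/3}+O((\ln n)^{1/3})\},$$
where $1/\kappa$ is an explicit elliptic integral. The same formula holds for the mean squared error in estimating $\sigma^2$. If the scales are restricted only by the decay condition, $\ln n$ in the known rates is replaced by $(\ln n)^3$. For normal scale mixtures it is replaced by $(\ln n)^2$. These last rates are attained without knowledge of the decay parameters, and they are optimal whenever some member of the class satisfies the decay bounds with a positive margin.

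*Key words and phrases:* Analytic continuation, deconvolution, Laplace mixtures, logarithmic potential, minimax risk, normal scale mixtures.

## 1. Introduction

Normal measurement error is known for making density estimation very slow (Carroll and Hall (1988), Fan (1991)). One observes
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ have the density $f$ of interest, the $\varepsilon_i$ are $\mathrm N(0,\sigma^2)$, and all these variables are independent. The case of unknown $\sigma^2$ was studied by Matias (2002), Butucea and Matias (2005) and Meister (2006). Writing $\psi_f$ for the Fourier transform of $f$, the last paper uses the class
$$\mathcal F=\mathcal F(\beta,C_1,C_2,T)=\{f:\ C_1\le |t|^{\beta}|\psi_f(t)|\le C_2\ \text{ for }|t|\ge T\},\qquad \beta>1.$$
Put
$$\Omega_\beta(K)=K^{-2}\int_1^{\sqrt K}t^{4-2\beta}dt .$$
This is of order $K^{1/2-\beta}$, $K^{-2}\ln K$ or $K^{-2}$ according as $\beta<5/2$, $\beta=5/2$ or $\beta>5/2$. For $\sigma\le\sigma_0$, Meister attains a mean integrated squared error (MISE) of order $\Omega_\beta(\ln n)$, with extra powers of $\ln\ln n$ if the parameters of $\mathcal F$ are unknown. Under a condition on the constants, he shows that this order is optimal for $\beta\ne5/2$.

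He motivates $\mathcal F$ by mixtures of Laplace densities with scales in a compact interval and by their translates, and his simulations use convolution powers of the Laplace density. His lower bound, however, comes from quite different densities, built with Pólya's criterion. Are the slow rates also unavoidable for the densities that motivate the class?

To make the question precise, consider densities with $\psi_f(t)=e^{i\theta t}\Psi(t^2)$ and unknown centre $\theta\in\mathbb R$. With $Q,Q_1,\dots,Q_m$ denoting probability measures on $(0,\infty)$, define
$$\begin{aligned}
\mathcal N&:\quad \Psi(z)=\int e^{-vz}\,dQ(v),\\
\mathcal L_m&:\quad \Psi(z)=\prod_{l=1}^m\int(1+\phi^2z)^{-1}dQ_l(\phi),\\
\mathcal M_m&:\quad\text{as }\mathcal L_m,\text{ with every }Q_l\text{ supported on }[\phi_0,\phi_1],
\end{aligned}$$
where $0<\phi_0<\phi_1<\infty$. Thus $\mathcal N$ consists of the normal scale mixtures, $\mathcal L_1$ consists of the symmetric densities that are completely monotone on each side of the centre, and $\mathcal M_1$ is Meister's example. We have $\mathcal M_m\subset\mathcal L_m\subset\mathcal N$, and $\mathcal M_m\subset\mathcal F$ for $\beta=2m$ and suitable constants.

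The answer is negative in all three cases. On $\mathcal M_m$ the minimax MISE is $n^{-1+o(1)}$, and Theorem 1 identifies the subpolynomial factor, with the exact leading constant in its exponent. On $\mathcal N\cap\mathcal F$ and $\mathcal L_m\cap\mathcal F$, Theorem 2 gives the rates $\Omega_\beta((\ln n)^2)$ and $\Omega_\beta((\ln n)^3)$, which are optimal under a margin condition.

To our knowledge, the best bounds previously available for these classes were those inherited from $\mathcal F$. The faster rates of Lacour (2006) and Butucea and Tsybakov (2008) need a supersmooth target and a known error law, whereas the members of $\mathcal M_1$ are not even differentiable. In recent work on unknown variance, Kim and Sen (2026) obtain a logarithmic minimax rate for the Gaussian scale of a location mixture. Nguyen, Le, Bariletto and Ho (2026) obtain rates $\exp(-c\ln n/\ln\ln n)$ for compactly supported mixing laws with an isolated atom. Neither result gives the rates found here.

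Our gain comes from analytic continuation of the Fourier transform. Meister (2007) used this idea for compactly supported densities; on its stability in general, see Trefethen (2020) and Brown and Grabovsky (2024). For Theorem 1 we solve an equilibrium problem with an external field and discretize the solution. This method comes from approximation theory (Gonchar and Rakhmanov (1989), Saff and Totik (1997)).

## 2. Optimal Estimation

We begin with the estimator. Let $H_{f,\sigma}$ be the distribution function of $Y_1$, let $\hat H_n$ be the empirical distribution function, and let $\|\cdot\|$ be the $L_2(\mathbb R)$-norm. We use the metric
$$\rho(H,\tilde H)=\sup_x\Big\{\big(\sqrt{H(x)}-\sqrt{\tilde H(x)}\big)^2+\big(\sqrt{1-H(x)}-\sqrt{1-\tilde H(x)}\big)^2\Big\}^{1/2},$$
a relative of the statistic of Berk and Jones (1979). Put $\rho_n=(3\ln n/n)^{1/2}$.

Given density classes $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$, find the smallest $j$ for which some pair $(f,\sigma)\in\mathcal C_j\times(0,\infty)$ satisfies
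$$\rho(\hat H_n,H_{f,\sigma})<2\rho_n, \tag{1}$$
and let $(\hat f_n,\hat\sigma_n)$ be such a pair. For measurability, take the first one in a fixed countable $\rho$-dense set. If there is no such $j$, or if $\|\hat f_n\|^2+\hat\sigma_n^4>n$, set both estimators to zero. Choosing the simplest model near $\hat H_n$ follows Donoho (1988).

To avoid using the parameters of $\mathcal F$, we introduce
$$\mathcal F_j=\bigcup_{1+1/j\le\beta\le j+1}\mathcal F(\beta,1/j,j,j).$$

Three of the following lemmas compare pairs $(f_1,\sigma_1)$ and $(f_2,\sigma_2)$. We write $\theta_i,\Psi_i,H_i$ for the associated objects and $h_i=H_i'$, and assume that
$$\sigma_1\le\sigma_0,\qquad \rho(H_1,H_2)\le e^{-L}, \tag{2}$$
with $L$ sufficiently large. Positive constants $c,C$ may change from line to line. They, and the meaning of "sufficiently large", depend only on $\sigma_0$ and the classes involved.

**Lemma 1.** *If $f_1,f_2\in\mathcal N\cap\mathcal F_j$ and* (2) *holds, then $\sigma_2\le C$, $|\theta_1-\theta_2|\le Ce^{-L}$, and*
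$$\sup_{z\ge0}\big|\Psi_1(z)e^{-\sigma_1^2z/2}-\Psi_2(z)e^{-\sigma_2^2z/2}\big|\le Ce^{-L/2}.$$

For the class $\mathcal M_m$, set
$$a=\frac1{2\phi_1},\qquad b=\frac1{\phi_0}-a,\qquad \frac1\kappa=\int_0^a\frac{dy}{\sqrt{(a^2-y^2)(b^2-y^2)}}. \tag{3}$$
The singularities of $\psi_f$ lie in $S=\{\pm iy:2a\le y\le a+b\}$, and the empirical Fourier transform has finite variance in the strip $|\operatorname{Im}t|<a$. The next lemma provides a potential adapted to this geometry, which yields both the upper and the lower bound. For $R>0$ let
$$\Gamma=\{x\pm ia:|x|\le R\},\qquad \eta=R^{-8},\qquad S_\eta=\{t:\operatorname{dist}(t,S)\le\eta\}.$$

**Lemma 2.** *For large $R$ there is a signed measure $\nu$ on $\Gamma\cup S$ of total mass zero, symmetric in both axes, positive on $\Gamma$ and negative on $S$, with the following properties. We have $|\nu|(S)\ge cR^3$, and every disc of radius $d$ has $|\nu|$-mass at most $CR^3\min(1,\sqrt d)$. The function*
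$$W(t)=\tfrac34R^2+\int\ln|t-s|\,d\nu(s)$$
*is continuous and satisfies*

(a) $W(x+iy)\le\min(x^2/2,\,3R^2/4)+CR$ *for $x\in\mathbb R$, $|y|\le a$;*

(b) $W(x\pm ia)\ge x^2/2-CR$ *for $|x|\le R$;*

(c) $W=R^3/(2\kappa)+O(R)$ *on $S_\eta$.*

**Lemma 3.** *If $f_1,f_2\in\mathcal M_m$ and* (2) *holds, then*
$$\|f_1-f_2\|+|\sigma_1^2-\sigma_2^2|\le\exp\{-L+\tfrac34(2\kappa\sigma_0L)^{2/3}+CL^{1/3}\}.$$

**Lemma 4.** *Let $f_1,f_2\in\mathcal N\cap\mathcal F_j$ and $p=2$, or let $f_1,f_2\in\mathcal L_j\cap\mathcal F_j$ and $p=3$. Let $\beta$ be the decay exponent of $f_1$. Under* (2),
$$|\sigma_1^2-\sigma_2^2|\le CL^{-p},\qquad \|f_1-f_2\|^2\le C\,\Omega_\beta(L^p).$$

For a class $\mathcal C$ and fixed $\sigma_0>0$, define the minimax risks
$$\mathcal R_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal C,\ 0<\sigma\le\sigma_0}\mathrm E\|\hat f-f\|^2,\qquad
\mathcal V_n(\mathcal C)=\inf_{\hat\sigma}\sup_{f\in\mathcal C,\ 0<\sigma\le\sigma_0}\mathrm E(\hat\sigma^2-\sigma^2)^2 .$$

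**Theorem 1.** *Fix $m\ge1$ and $0<\phi_0<\phi_1$, and define $\kappa$ by* (3)*. Then each of $\mathcal R_n(\mathcal M_m)$ and $\mathcal V_n(\mathcal M_m)$ equals*
$$n^{-1}\exp\Big\{\tfrac32(\kappa\sigma_0\ln n)^{2/3}+O\big((\ln n)^{1/3}\big)\Big\}.$$
*The upper bounds are attained by* (1) *with $\mathcal C_j=\mathcal M_m$ for all $j$. The lower bound for the MISE remains valid if it is known that $\theta=0$ and $\sigma=\sigma_0$.*

Ignorance of the variance therefore does not affect the leading constant in the exponent. Neither does the smoothness $\beta=2m$, so the saturation at $\beta=5/2$ disappears. If $m$ is known but the scale interval is not, one can use the interval $[1/(j+1),j+1]$ in $\mathcal C_j$. The same proof then gives the bound $n^{-1}\exp\{O((\ln n)^{2/3})\}$.

Next we drop the restriction on the scales. A lower bound requires that the class is not degenerate, so we use the

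*Margin condition* (M): the class contains some $f_0$ with
$$C_1<\inf_{|t|\ge T}|t|^\beta|\psi_{f_0}(t)|\le\sup_{|t|\ge T}|t|^\beta|\psi_{f_0}(t)|<C_2 .$$

**Theorem 2.** *Let* (i) *$\mathcal C=\mathcal N\cap\mathcal F$ and $\mathcal C_j=\mathcal N\cap\mathcal F_j$, or* (ii) *$\mathcal C=\mathcal L_m\cap\mathcal F$ and $\mathcal C_j=\mathcal L_j\cap\mathcal F_j$. Uniformly over $f\in\mathcal C$ and $0<\sigma\le\sigma_0$, the risks of* (1) *are at most a constant times*

| | MISE, $\beta<5/2$ | MISE, $\beta=5/2$ | MISE, $\beta>5/2$ | $\mathrm E(\hat\sigma_n^2-\sigma^2)^2$ |
|---|---|---|---|---|
| (i) | $(\ln n)^{1-2\beta}$ | $(\ln n)^{-4}\ln\ln n$ | $(\ln n)^{-4}$ | $(\ln n)^{-4}$ |
| (ii) | $(\ln n)^{3/2-3\beta}$ | $(\ln n)^{-6}\ln\ln n$ | $(\ln n)^{-6}$ | $(\ln n)^{-6}$ |

*If $\mathcal C$ satisfies* (M)*, these are the exact orders of $\mathcal R_n(\mathcal C)$ and $\mathcal V_n(\mathcal C)$.*

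The estimators in Theorem 2 use none of $\beta,C_1,C_2,T,m$. Moreover, $\sigma_0$ enters none of our estimators. When the variance is completely unknown, all upper bounds therefore hold for each fixed $\sigma$, with $\sigma_0=\sigma$ and uniformly in $f$. This is the semi-uniform setting of Meister (2006), and no iterated logarithm is lost in it.

## 3. Proofs

We use three standard results.

First, the functions $\Psi$ in the definition of $\mathcal L_m$ are exactly those with $\Psi(\infty)=0$ and
$$\Psi(z)=\exp\Big\{-\int_0^\infty\frac{z\,\xi(u)}{u(u+z)}\,du\Big\},\qquad 0\le\xi\le m,\quad\int_0^1\frac{\xi(u)}u\,du<\infty. \tag{4}$$
For $m=1$ this is the exponential representation of Stieltjes functions (Schilling, Song and Vondraček (2012, Theorems 6.10 and 7.3)), normalized by $\Psi(0)=1$. The general case follows by taking products and $m$th roots. In particular $\mathcal L_m\subset\mathcal L_{m+1}$, and $\ln\Psi$ is holomorphic on $\mathbb C\setminus(-\infty,0]$ with $|\operatorname{Im}\ln\Psi|\le m\pi$.

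Second, let $\Phi$ be holomorphic with $|\Phi|\le1$ on $\operatorname{Re}\zeta>0$, and let $|\Phi|\le e^{-s}$ on $[\ell,\infty)$, where $s>0$ and $\ell\ge1$. Then
$$|\Phi(1)|\le\exp\{-2s/(\pi\ell)\}. \tag{5}$$
This is the two-constants theorem (Ransford (1995, Section 4.3)), since the harmonic measure of the ray at the point $1$ is $(2/\pi)\arcsin(1/\ell)$.

Third, suppose that two observation densities have $\chi^2$-divergence at most $1/n$, or $L_1$-distance at most $n^{-2}$. Then every estimator has, under one of them, a mean squared error of at least $c$ times the squared distance between the two targets (Tsybakov (2009, Theorem 2.2)).

**Proof of Lemma 1.** The $h_i$ are normal scale mixtures, hence symmetric and unimodal about $\theta_i$. Their Fourier transforms are dominated by a fixed integrable function, so they are uniformly bounded and equicontinuous. The function $\Psi_1(t^2)e^{-\sigma_1^2t^2/2}$ is positive, and it is at least $c$ on $[j,j+1]$. By Fourier inversion and equicontinuity, $h_1\ge c$ on $[\theta_1-c,\theta_1+c]$.

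From (2), $\sup|H_1-H_2|\le2e^{-L}$. Hence $H_2$ gives mass at least $c$ to that interval, and $h_2\le1/\sigma_2$ yields $\sigma_2\le C$. Also $|H_1(\theta_2)-1/2|\le2e^{-L}$, which yields $|\theta_1-\theta_2|\le Ce^{-L}$.

Now centre both distributions at zero. Their distribution functions still differ by at most $Ce^{-L}$. For $A,t>0$, integration by parts gives
$$\Big|\int_{|x|\le A}e^{itx}(h_1-h_2)\,dx\Big|\le Ce^{-L}(1+At).$$
Since $h_i$ decreases on $(0,\infty)$ and $h_i(A)\le1/A$, the second mean value theorem bounds the integral over $|x|>A$ by $C/(At)$. Choose $At=e^{L/2}$. ∎

**Proof of Lemma 2.** *Step 1: a problem without the strip.* Let $I=[-R,R]$, $S_0=\{\pm iy:a\le y\le b\}$ and $c_R=(R^2+a^2+b^2)/2$. Define
$$G(w)=w-\frac{(w^2+c_R)\sqrt{w^2-R^2}}{\sqrt{(w^2+a^2)(w^2+b^2)}},$$
where the roots are cut along $I$ and $S_0$ and behave like $w$ and $w^2$ at infinity. The choice of $c_R$ makes $G(w)=O(w^{-3})$. Cauchy's formula gives $G(w)=\int(w-s)^{-1}d\nu_0(s)$, where $\nu_0$ has total mass zero and densities
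$$\frac{(x^2+c_R)\sqrt{R^2-x^2}}{\pi\sqrt{(x^2+a^2)(x^2+b^2)}}\ \text{ at }x\in I,\qquad
-\frac{(c_R-y^2)\sqrt{R^2+y^2}}{\pi\sqrt{(y^2-a^2)(b^2-y^2)}}\ \text{ at }iy\in S_0 .$$
The first density is positive and at most $CR^3/(1+x^2)$. The second is negative, and its numerator is of order $R^3$. So $\nu_0$ obeys the mass bounds stated for $\nu$, with $S_0$ in place of $S$.

Let $V(w)=V_\infty+\int\ln|w-s|\,d\nu_0(s)$, with $V_\infty$ chosen so that $V(0)=0$. This function is continuous, bounded and symmetric in both axes, and $V_x-iV_y=G$ off the cuts. On $I$ we have $\operatorname{Re}G(x)=x$, so $V(x)=x^2/2$ there.

For $x>R$ we have $G(x)\le x$, so $V(x)\le x^2/2$. Also $V(x)\le V_\infty$ for $x>R$, because $\frac12\ln|x^2-s^2|$ is at most $\ln x$ for $s\in I$ and at least $\ln x$ for $s\in S_0$. Uniformly in $u\ge1$,
$$\frac{G(Ru)}R=\frac12\,\frac{d}{du}\Big\{u^2-\frac{(u^2-1)^{3/2}}u\Big\}+O(R^{-2}u^{-3}).$$
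The expression in braces goes from $1$ at $u=1$ to $3/2$ at infinity. Hence
$$V_\infty=\tfrac12R^2+\int_R^\infty G(x)\,dx=\tfrac34R^2+O(1).$$
Integrating $V_y=-\operatorname{Im}G$ along the imaginary axis gives
$$V(ia)=\int_0^a\Big\{\frac{(c_R-y^2)\sqrt{R^2+y^2}}{\sqrt{(a^2-y^2)(b^2-y^2)}}-y\Big\}dy=\frac{R^3}{2\kappa}+O(R).$$
On $S_0$ we have $V_y=-y$, so the same estimate holds on all of $S_0$.

*Step 2: inserting the strip.* Define $\nu$ by moving half of $\nu_0|_I$ to each of $I\pm ia$, and by moving each component of $S_0$ a distance $a$ away from the origin. Let
$$U(x+iy)=V\big(x+i\max(|y|-a,0)\big).$$
By Step 1, $U$ satisfies (a) and (b), and it satisfies (c) on $S$. Across the lines $y=\pm a$, its normal derivative jumps by $\pi$ times the density of $\nu_0|_I$. Thus, in the sense of distributions,
$$\Delta U=2\pi\nu+V''(x)\,1_{\{|y|<a\}},$$
where primes refer to the restriction of $V$ to $\mathbb R$. After an integration by parts, the potential of the last term is
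$$Z(t)=\frac1{2\pi}\int_{-a}^a\operatorname{Re}\int_{\mathbb R}\frac{V'(s)}{t-iy-s}\,ds\,dy .$$
Uniformly in $R$, the function $u\mapsto V'(Ru)/R$ is Hölder continuous of order $1/2$ and is $O((1+|u|)^{-3})$. Its Cauchy integral is therefore uniformly bounded, and $|Z|\le CR$.

The function $U-Z-V_\infty-\int\ln|\cdot-s|\,d\nu(s)$ is harmonic and bounded on $\mathbb C$, and it tends to zero along the imaginary axis. It vanishes by Liouville's theorem. Hence $|W-U|\le CR$, which proves (a), (b), and (c) on $S$.

Finally, write $\ln_\eta d=\ln\max(d,\eta)$. The bound on the mass of discs gives
$$\sup_t\int\big(\ln_\eta|t-s|-\ln|t-s|\big)\,d|\nu|(s)\le CR^3\sqrt\eta\le C. \tag{6}$$
It also shows that $\int\ln_\eta|t-s|\,d\nu(s)$ has Lipschitz constant at most $CR^3\eta^{-1/2}$. So $W$ changes by $O(1)$ over distances up to $\eta$, and (c) extends to $S_\eta$. The same bounds with arbitrarily small $\eta$ show that $W$ is continuous. ∎

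**Proof of Lemma 3.** Define $R$ by $\sigma_0^2R^3=2\kappa L$ and put $\delta=(\sigma_2^2-\sigma_1^2)/2$. We may assume $\theta_1=0$. Lemma 1 gives $|\theta_2|\le Ce^{-L}$ and $|\delta|\le C$.

Chernoff's bound with parameter $2a-1/x$ shows that both tails of $H_i$ at distance $x$ are at most $C(1+x)^me^{-2ax}$. By the definition of $\rho$,
$$|H_1(x)-H_2(x)|\le C(1+|x|)^m\min\big(e^{-L-a|x|},e^{-2a|x|}\big).$$
Therefore $\int(1+|x|)e^{a|x|}|H_1-H_2|\,dx\le R^Ce^{-L}$. Since
$$\psi_{h_1}(t)-\psi_{h_2}(t)=-it\int e^{itx}(H_1-H_2)\,dx,$$
this difference and its derivative are at most $R^Ce^{-L}$ in modulus on $\Gamma$. The same holds for $\psi_{h_1}(t)-e^{-i\theta_2t}\psi_{h_2}(t)$, because $\psi_{h_2}$ and $\psi_{h_2}'$ are bounded there.

Let $P_i(t)=(1+\phi_1^2t^2)^m\Psi_i(t^2)$. These functions are even and holomorphic on the Riemann sphere outside $S$. They satisfy $P_i(0)=1$, $1\le P_i\le C$ on $\mathbb R\cup\{\infty\}$, and $|P_i(t)|\le C(1+\operatorname{dist}(t,S)^{-m})$. For $E=P_1-P_2e^{-\delta t^2}$, the previous paragraph gives
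$$|E(t)|+|E'(t)|\le R^Ce^{-L+\sigma_0^2x^2/2},\qquad t=x\pm ia\in\Gamma .$$

The function $E$ may have an essential singularity at infinity. We remove it by passing to
$$D=\frac{P_1'P_2-P_1P_2'}t+2\delta P_1P_2=\frac{E'P_2-EP_2'}t+2\delta EP_2 .$$
The first expression shows that $D$ is holomorphic on the sphere outside $S$, and that $|D|\le R^C$ on $\partial S_\eta$. The second shows that $|D|\le R^Ce^{-L+\sigma_0^2x^2/2}$ on $\Gamma$. By Lemma 2(b), (c) and the choice of $R$,
$$\ln|D|-\sigma_0^2W\le-L+CR\quad\text{on }\Gamma\cup\partial S_\eta .$$
The left side is subharmonic on the sphere outside $\Gamma\cup S_\eta$, so the inequality holds there as well. For $|t|\ge R^4$ we have $W=\frac34R^2+O(1)$. Together with Lemma 2(a), this yields
$$|D|\le\Lambda:=\exp\{-L+\tfrac34\sigma_0^2R^2+CR\}\quad\text{on }\mathbb R\cup\{|t|\ge R^4\}.$$

As $D(\infty)=2\delta P_1(\infty)P_2(\infty)$, we get $|\delta|\le\Lambda$. Consequently $D_0=D-2\delta P_1P_2$ is $O(\Lambda)$ on the same set. It has a zero of order at least four at infinity, so Schwarz's lemma gives
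$$|D_0(t)|\le C\Lambda\min(1,R^{16}t^{-4}),\qquad t\in\mathbb R.$$
Integrating $(P_1/P_2)'=tD_0/P_2^2$ from zero, we obtain $\sup_{\mathbb R}|P_1-P_2|\le CR^8\Lambda$. By Parseval's identity,
$$\|f_1-f_2\|\le CR^8\Lambda+|\theta_2|\,\|f_2'\|\le CR^8\Lambda.$$
Since $\sigma_0^2R^2=(2\kappa\sigma_0L)^{2/3}$, the lemma follows. ∎

**Proof of Lemma 4.** Put $K=L^p$, $z_0=L/(2\sigma_0^2)$, $\delta=(\sigma_2^2-\sigma_1^2)/2$ and
$$F(z)=\ln\Psi_1(z)-\ln\Psi_2(z)+\delta z .$$
On $[0,z_0]$, Lemma 1 gives $|\Psi_1-\Psi_2e^{-\delta z}|\le Ce^{-L/4}$, while $\Psi_1\ge L^{-C}$ by monotonicity. Hence
$$|F|\le e^{-L/5}\quad\text{on }[0,z_0]. \tag{7}$$
Let $\beta'$ be the exponent of $f_2$. Then $F(z_0)-2F(z_0/2)=\frac12(\beta-\beta')\ln z_0+O(1)$, so $|\beta-\beta'|\le C/\ln L$. It follows that, for $i=1,2$,
$$c\le z^{\beta/2}\Psi_i(z)\le C\ \text{ on }[1,2K],\qquad\int_{\sqrt K}^\infty\Psi_i(t^2)^2dt\le CK^{1/2-\beta}. \tag{8}$$
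We deduce from (7) and (8) that
$$|\delta|\le C/K,\qquad|\Psi_1(z)-\Psi_2(z)|\le Cz^{1-\beta/2}/K\ \text{ on }[z_0,K]. \tag{9}$$

*Case $p=2$.* Statements (7)–(9) are symmetric in the two pairs, so assume $\delta\ge0$. Then $E(w)=\Psi_1(w)-\Psi_2(w)e^{-\delta w}$ is holomorphic in the right half-plane, and $|E(w)|\le C(\operatorname{Re}w)^{-\beta/2}$ for $0<\operatorname{Re}w\le2K$.

Fix $z\in[z_0,K]$. If $\operatorname{Re}\zeta>0$ and $w=2z/(1+\zeta)$, then $2z|1+\zeta|^{-2}\le\operatorname{Re}w\le2K$. Hence
$$\Phi(\zeta)=z^{\beta/2}(1+\zeta)^{-\beta}E\big(2z/(1+\zeta)\big)$$
is bounded by $C$. By (7), $|\Phi|\le e^{-L/6}$ on $[2z/z_0,\infty)$. Now (5) gives
$$|E(z)|\le Cz^{-\beta/2}e^{-cK/z}.$$
Take $z=c'K$ with a sufficiently small constant $c'$. Then $\Psi_2(z)e^{-\delta z}\ge\Psi_1(z)/2$, and (8) gives $\delta\le C/K$. The second part of (9) follows from $|\Psi_1-\Psi_2|\le|E|+\delta z\Psi_2$.

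*Case $p=3$.* The function $F_1(z)=F(z)-2F(z/2)$ does not involve $\delta$. By (4), it is holomorphic off $(-\infty,0]$ with $|\operatorname{Im}F_1|\le6j\pi$. For $z\in[z_0,K]$, the function
$$\Phi(\zeta)=\tanh\{F_1(z/\zeta^2)/(24j)\}$$
is therefore bounded by $1$ on $\operatorname{Re}\zeta>0$. By (7), it is bounded by $e^{-L/5}$ on $[\sqrt{z/z_0},\infty)$. So (5) gives $|\Phi(1)|\le\exp(-c\sqrt{K/z})\le e^{-c}$, and hence $|F_1(z)|\le C(z/K)^2$.

Apply the identity
$$\frac{F(z)}z-\frac{F(z/2)}{z/2}=\frac{F_1(z)}z$$
repeatedly, until the argument falls into $[z_0/2,z_0)$, and then use (7). This gives $|F(z)|\le Cz/K$ on $[z_0,K]$. At $z=K$, (8) now yields $|\delta|\le C/K$. Thus $|\ln(\Psi_1/\Psi_2)|\le Cz/K$ on $[z_0,K]$, which proves (9).

In both cases, (7) and the bound on $\delta$ give $|\Psi_1-\Psi_2|\le C(e^{-L/5}+z/K)\Psi_1$ on $[0,z_0]$. For $|t|\le\sqrt K$ we also have $|e^{i(\theta_1-\theta_2)t}-1|\le C\sqrt Ke^{-L}$. Parseval's identity, (8) and (9) give
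$$\|f_1-f_2\|^2\le C\{\Omega_\beta(K)+K^{-2}+K^{1/2-\beta}\}\le C\,\Omega_\beta(K).\qquad∎$$

**Proof of the upper bounds in Theorems 1 and 2.** Let $H=H_{f,\sigma}$. Suppose that the expression defining $\rho(\hat H_n,H)$ exceeds $\rho_n$ at a point $x$ with $\hat H_n(x)=l/n>H(x)$. Then at least $l$ of the uniform variables $H(Y_i)$ lie below $u_l$, where $u_l<l/n$ is the Bernoulli parameter at Hellinger distance $\rho_n$ from $l/n$.

The Kullback–Leibler divergence dominates the squared Hellinger distance, so Chernoff's bound shows that this event has probability at most $\exp(-n\rho_n^2)=n^{-3}$. Summing over $l$ and treating $\hat H_n(x)<H(x)$ symmetrically, we get
$$\mathrm P\{\rho(\hat H_n,H)>\rho_n\}\le2n^{-2}.$$
By the truncation in the estimator, this event contributes $O(1/n)$ to either risk.

The class under consideration lies in $\mathcal C_{j_0}$ for a fixed $j_0$. Outside the exceptional event, the true pair satisfies (1). The selected density then lies in $\mathcal C_{j_0}$, and (2) holds for the true and selected pairs with $e^{-L}=3\rho_n$. Here $2L=\ln n+O(\ln\ln n)$. Lemmas 3 and 4 show that no truncation occurs for large $n$, and they give the stated bounds. ∎

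**Proof of the lower bounds in Theorem 1.** First let $m=1$. Define $R$ by $\sigma_0^2R^3=\kappa\ln n$ and put $A=\exp(\frac34\sigma_0^2R^2)$.

*Step 1: a rational function.* Let $M$ be the mass that $\sigma_0^2|\nu|$ gives to the segment from $ia$ to $R+ia$. The upper half of $S$ then has mass $2M$, and $N=\lfloor M\rfloor$ is of order $R^3$. Let $\zeta_l$, $1\le l<N$, be the point of the first segment where the accumulated mass reaches $l$. Define $i\lambda_l$, $1\le l\le2N$, in the same way on the upper half of $S$. Then $1/\lambda_l\in[\phi_0,\phi_1]$, and the $\lambda_l$ are at least $cR^{-6}$ apart. Set
$$r(t)=A\,t^2\,\frac{\prod_{l<N}(t^2-\zeta_l^2)(t^2-\bar\zeta_l^{\,2})}{\prod_{l\le2N}(t^2+\lambda_l^2)}=\sum_{l\le2N}\frac{d_l}{1+t^2/\lambda_l^2}.$$
The $d_l$ are real and sum to $r(0)=0$. Uniformly for $|t|\ge R^4$,
$$r(t)=At^{-2}(1+o(1)). \tag{10}$$

On both segments and their reflections, the counting function of the chosen points differs from the accumulated mass by at most $2$. For $|t|\le R^4$, the function $s\mapsto\ln_\eta|t-s|$ has supremum norm and total variation $O(\ln R)$ on each segment. Integration by parts and (6) therefore give
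$$\ln|r(t)|\le\sigma_0^2W(t)+C\ln R \tag{11}$$
whenever $|t|\le R^4$ and $t$ is at distance at least $\eta$ from the poles.

Integrate $r$ over circles of radius $\eta$ about the poles. By (11) and Lemma 2(c),
$$\sum_l|d_l|\le\sqrt n\,e^{CR}. \tag{12}$$
By (10), (11) and Lemma 2(a), we have on the lines $t=x\pm ia$
$$\int_{\mathbb R}(1+|t|^4)\,\big|r(t)e^{-\sigma_0^2t^2/2}\big|^2dx\le e^{CR}. \tag{13}$$

*Step 2: the hypotheses.* Let $Q_0$ put mass $1/2$ at $\phi_1$ and mass $1/(4N)$ at each $1/\lambda_l$. Let $f_0$ be the corresponding centred Laplace mixture. With a large constant $C_0$, put
$$\gamma=n^{-1/2}e^{-C_0R},\qquad\delta=\gamma A\Big/\int\phi^{-2}dQ_0(\phi),$$
so that $\delta=n^{-1/2+o(1)}$. Define
$$\psi_{f_1}=\psi_{f_0}+\gamma r,\qquad\psi_{f_2}=(1+\delta t^2)\psi_{f_0}-\gamma t^2r .$$
Both functions equal $1$ at zero and vanish at infinity. They are linear combinations of the functions $(1+\phi^2t^2)^{-1}$ with $\phi$ in the support of $Q_0$. By (12), for large $C_0$ their coefficients differ from the weights of $Q_0$ by $o(1/N)$. The coefficients are thus positive and sum to one, so $f_1,f_2\in\mathcal M_1$.

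We compare two pairs of (density, variance) hypotheses:
$$(f_0,\sigma_0^2)\ \text{ with }\ (f_1,\sigma_0^2),\qquad (f_0,\sigma_0^2-2\delta)\ \text{ with }\ (f_2,\sigma_0^2).$$
In either comparison, call the observation densities $h$ and $\tilde h$. The Fourier transform of $h-\tilde h$ is, respectively,
$$-\gamma r\,e^{-\sigma_0^2t^2/2}\qquad\text{or}\qquad\{\psi_{f_0}(e^{\delta t^2}-1-\delta t^2)+\gamma t^2r\}\,e^{-\sigma_0^2t^2/2}.$$
The atom of $Q_0$ at $\phi_1$ gives $h(x)\ge ce^{-2a|x|}$. By Parseval's identity on the lines $\operatorname{Im}t=\pm a$, and by (13),
$$\int\frac{(h-\tilde h)^2}h\le C\int(e^{2ax}+e^{-2ax})(h-\tilde h)^2dx\le C(\gamma^2e^{CR}+\delta^4)\le\frac1n$$
for large $C_0$ and $n$.

In the first comparison, (10) gives $\|f_0-f_1\|\ge\gamma AR^{-C}$. In the second, the variances differ by at least $c\gamma A$. Both lower bounds follow, because
$$\gamma^2A^2=n^{-1}\exp\{\tfrac32(\kappa\sigma_0\ln n)^{2/3}-2C_0R\}.$$
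The first comparison uses only $\theta=0$ and $\sigma=\sigma_0$.

For $m>1$, convolve $f_0,f_1,f_2$ with $m-1$ Laplace densities of scale $\phi_1$. This does not increase the $\chi^2$-divergences. By (10), the separation $\gamma AR^{-C}$ persists with a larger $C$. ∎

**Proof of the lower bounds in Theorem 2.** As in Butucea and Matias (2005) and Meister (2006), we hide a change of variance in the target. Here this must be done without leaving the mixture class.

Let $p=2$ in case (i) and $p=3$ in case (ii). Put $L=C_0\ln n$, $K=L^p$ and $\delta=\tau/K$, where $C_0$ is a large and $\tau$ a small constant. Define
$$B(z)=\exp\Big\{-\Big(\frac K{z+L}\Big)^{1/(p-1)}\Big\},\qquad q(z)=z\,(1-B(z))^3 .$$
Let $\Psi_0$ belong to the density in (M). We construct centred densities $f_1,f_2$ in $\mathcal N$ or $\mathcal L_m$, respectively, with
$$\Psi_2=\Psi_1e^{-\delta q},\qquad\sup_{z\ge0}|\ln(\Psi_i/\Psi_0)|\le C\tau . \tag{14}$$
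For small $\tau$, condition (M) then places both in $\mathcal F$.

*Case* (i). With $J_1,J_2$ denoting Bessel functions, let
$$g(u)=\sum_{l\ge0}\frac{(-u)^l}{l!\,(l+1)!}=\frac{J_1(2\sqrt u)}{\sqrt u}.$$
Since $g'(u)=-J_2(2\sqrt u)/u=O(u^{-5/4})$ at infinity, $g$ has bounded variation on $[0,\infty)$. Termwise integration shows that $1-e^{-k/(z+L)}$ is the Laplace transform of $ke^{-Lv}g(kv)1_{\{v\ge0\}}$. This function has total variation at most $Ck$ on $\mathbb R$.

Now $q=z\{3(1-B)-3(1-B^2)+(1-B^3)\}$. Integration by parts gives $q(z)=\int e^{-zv}d\omega(v)$ for a signed measure $\omega=\omega_1-\omega_2$ on $[0,\infty)$ of total mass zero, where $\omega_1,\omega_2$ are positive and have mass at most $CK$. Put
$$\Psi_i(z)=\Psi_0(z)\exp\Big\{\delta\int(e^{-zv}-1)\,d\omega_i(v)\Big\}.$$
The second factor is the Laplace transform of a compound Poisson law. So $f_i\in\mathcal N$, and (14) holds.

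*Case* (ii). The function $(1-B)^3$ is holomorphic off $(-\infty,-L]$, and its modulus is at most $\min\{8,(K/|z+L|)^{3/2}\}$. Cauchy's formula gives
$$(1-B(z))^3=\int_L^\infty\frac{s(u)}{u+z}\,du$$
with $s$ real and $|s(u)|\le C\min\{1,(K/u)^{3/2}\}$. Put $\chi(u)=\delta us(u)1_{\{u>L\}}$. Then
$$|\chi|\le C\tau,\qquad\int_0^\infty\frac{|\chi(u)|}u\,du\le C\tau,\qquad\delta q(z)=\int_0^\infty\frac{z\,\chi(u)}{u(u+z)}\,du .$$
Let $\xi_0$ represent $\Psi_0$ in (4). Let $\xi_1(u)$ be the point of $[|\chi(u)|,\,m-|\chi(u)|]$ nearest to $\xi_0(u)$, and let $\xi_2=\xi_1+\chi$. Then $0\le\xi_i\le m$ and $|\xi_i-\xi_0|\le2|\chi|$. Thus (4) defines $f_i\in\mathcal L_m$ satisfying (14).

In both cases, compare $(f_1,\sigma_0^2)$ with $(f_2,\sigma_0^2-2\delta)$. The Fourier transform of $h_1-h_2$ is $\psi_{f_1}d$, where
$$d(t)=e^{-\sigma_0^2t^2/2}\big[1-\exp\{\delta(t^2-q(t^2))\}\big].$$
For $z\ge0$ we have $0\le z-q(z)\le z\min(1,3B(z))$ and $|B'(z)|\le B(z)$. Hence, for large $n$,
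$$|d(t)|+|d'(t)|\le C(1+|t|)^3B(t^2)e^{-\sigma_0^2t^2/4}.$$
Since $B\le e^{-L/2}$ on $[0,L]$ and $B\le1$ on $[L,\infty)$, we get $\|d\|+\|d'\|\le Ce^{-cL}$. By the Cauchy–Schwarz inequality and Parseval's identity, the inverse Fourier transform of $d$ has $L_1$-norm at most $Ce^{-cL}$. Convolution with $f_1$ does not increase this norm, so $\int|h_1-h_2|\le n^{-2}$ if $C_0$ is large.

The variances differ by $2\tau/K$, which gives the bound for $\mathcal V_n$. On $[0,K]$ we have $cz\le q(z)\le z$, so $\Psi_1-\Psi_2\ge cz\Psi_1/K$ there. Therefore
$$\|f_1-f_2\|^2\ge cK^{-2}\int_T^{\sqrt K}t^{4-2\beta}dt\ge c\,\Omega_\beta(K),$$
which gives the bound for $\mathcal R_n$. ∎

## 4. Examples

The symmetric gamma density with $\Psi(z)=(1+z)^{-\beta/2}$ corresponds to $\xi=(\beta/2)1_{(1,\infty)}$ in (4). It lies in $\mathcal N$ for all $\beta>1$, and in $\mathcal L_m$ for $\beta\le2m$. It verifies (M) whenever $C_1<(1+T^{-2})^{-\beta/2}$ and $C_2>1$, so every entry of the table in Theorem 2 occurs as a minimax rate.

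The targets simulated by Meister (2006) are the cases $\beta=4$ and $\beta=6$ of this family. Knowing only that they lie in $\mathcal F$, one can guarantee a MISE of order $(\ln n)^{-2}$. Knowing that they are normal scale mixtures improves this to $(\ln n)^{-4}$, and knowing that they are finite convolutions of Laplace mixtures improves it to $(\ln n)^{-6}$. Suppose further that the number of factors is known and that the scales are known to lie in $[2/3,1]$. Then $a=1/2$, $b=1$ and $\kappa\approx0.593$, and the minimax MISE is
$$n^{-1}\exp\{(c_*+o(1))(\sigma_0\ln n)^{2/3}\},\qquad c_*=\tfrac32\kappa^{2/3}\approx1.06 .$$

These statements are asymptotic and require the mixture assumption to be correct. We have not studied the computation of (1) or its finite-sample behaviour.
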